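\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{\em Theorem}
\newtheorem{proposition}[theorem]{\em Proposition}
\newtheorem{corollary}[theorem]{\em Corollary}

\newcommand{\bp}{{\boldsymbol\pi}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bPi}{{\boldsymbol\Pi}}
\newcommand{\bT}{{\boldsymbol\Theta}}
\newcommand{\hp}{\widehat{\bp}}
\newcommand{\pd}{\widehat{\bp}^{\dag}_{\gamma}}
\newcommand{\ps}{\widehat{\bp}^{\star}_{\gamma}}
\newcommand{\hw}{\widehat{\bf w}_{\gamma}}
\newcommand{\hQ}{\widehat{\mathcal Q}}
\newcommand{\done}{\hfill\rule{3mm}{3mm}}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof for Penalized Dual Mixture Estimators}

\vspace{0.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

\vspace{0.05in}
The Penalized Dual method of Pilla, Bartolucci and Lindsay fits a
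mixture model by solving an unconstrained concave problem and reading
the mixing probabilities off its solution. Its central theorem says
that, as the penalty parameter grows, the fitted values converge to the
maximum likelihood fitted values, and the probabilities converge to the
maximum likelihood estimator when that is unique. We prove this theorem
by expanding one sum of squares. The argument uses the equation that
defines the estimator, the definition of a maximum and the inequality
$\log t\le t-1$. It needs no duality theorem, no optimality conditions
for the likelihood and no prior knowledge that the fitted values are
unique, and it yields an explicit error bound. The same calculation
identifies the limit when the estimator is not unique and allows the
support set to grow with the penalty.

\section{Introduction}
\label{sec-intro}

A common way to estimate a mixing distribution is to lay down many
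candidate support points and maximize the likelihood over their masses.
The EM algorithm \citep{dlr} is slow for this task. \citet{pbl},
henceforth PBL, proposed instead the {\em Penalized Dual method}, in
which the constraints of the dual problem are replaced by a power
penalty. The method is justified by their Theorem~3, which states that
the masses recovered from the penalized problem have the correct limit.
That theorem is the subject of this article.

\subsection{Statistical Framework}
\label{sec-frame}

Let ${\bf y}_1,\ldots,{\bf y}_d$ be the distinct observations in a sample
of size $n$, with frequencies $n_i\ge1$, and put $a_i=n_i/n$, so that
$\sum_i a_i=1$. Fix a support set $\bT_m=\{\bt_1,\ldots,\bt_m\}$ in the
parameter space $\Omega$, and write $f_{ij}=f_{\bt_j}({\bf y}_i)\ge0$ for
the component densities at the data. Our only assumption is that
$\max_j f_{ij}>0$ for each $i$; without it the likelihood vanishes
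identically. For ${\bf x}\in\mathbb R^m$ let $g_i({\bf x})=\sum_j x_jf_{ij}$.
A {\em maximum likelihood estimator} (MLE) is any maximizer $\hp$ of
\[
  l(\bp)=n\sum_{i=1}^d a_i\log g_i(\bp)
\]
over the unit simplex $\bPi\subset\mathbb R^m$. Its {\em fitted values}
form the vector ${\bf g}(\hp)=\{g_i(\hp)\}_{i=1}^d$.

For a penalty parameter $\gamma>1$, let $\hw$ maximize
\begin{equation}
  \label{eq:H}
  \mathcal H_\gamma({\bf w})=\sum_{i=1}^d a_i\log w_i
  -\frac1\gamma\sum_{j=1}^m\Big(\sum_{i=1}^d w_if_{ij}\Big)^{\gamma}
  \quad\mbox{over}\quad {\bf w}\in(0,\infty)^d.
\end{equation}
The existence of $\hp$ and $\hw$ is checked in Appendix A.1. Suppressing
the dependence on $\gamma$, we write $\widehat w_i$ for the coordinates
of $\hw$ and set
\[
  p_j=\sum_{i=1}^d\widehat w_if_{ij},\qquad q_j=p_j^{\gamma-1},\qquad
  S=\sum_{j=1}^m q_j .
\]
The equations $\partial\mathcal H_\gamma/\partial w_i=0$ then read
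\begin{equation}
  \label{eq:stat}
  a_i=\widehat w_i\,g_i({\bf q})\quad\mbox{for}\quad i=1,\ldots,d.
\end{equation}
In particular $g_i({\bf q})>0$ and $S>0$. Following PBL, we call
$\pd={\bf q}/S$ the {\em candidate estimator} and
$\ps=(p_1^\gamma,\ldots,p_m^\gamma)^T$ the {\em Penalized Dual
estimator}.

\subsection{Main Results}

This article makes two contributions.
\begin{enumerate}
\item Section \ref{sec-conv} obtains Theorem~3 of PBL, with no added
  hypothesis, from an inequality that holds for every $\gamma>1$
  (Theorem \ref{thm-main}). Its proof, in Appendix A.2, uses no lemma and
  no cited result.
\item Section \ref{sec-ext} draws further consequences from that proof.
  Both estimators converge even when the MLE is not unique, and the limit
  is the MLE of largest entropy. On growing support sets that approximate
  the nonparametric MLE (NPMLE), the fitted values converge whenever
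  $(\log m)/\gamma\to0$. Theorem \ref{thm-main} does not depend on these
  additions.
\end{enumerate}
Section \ref{sec-disc} discusses the scope of the results. All proofs
are collected in the Appendix.

\subsection{Relevant Literature}
\label{sec-lit}

The dual problem, the uniqueness of the fitted values and the
characterization of the MLE by its gradient function are due to
\citet{l83}; see also \citet{l95}. The closest work to ours is the
original proof in PBL, which has four stages. An EM calculation shows
that $\sum_jp_j^\gamma=1$ (their Theorem~2). Lyapunov's inequality gives
$S\le m^{1/\gamma}$ (Lemma~10). The gradient function at $\pd$ is computed
and bounded (Theorem~4 and Corollary~5). Finally, compactness is invoked
to pass to the limit, where Lindsay's characterization and uniqueness
results identify the fitted values.

The theorem can also be approached through the general theory of penalty
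methods, with $q_j$ as an approximate Lagrange multiplier
\citep{ach,acc}. On that route one proves that $\hw$ converges, bounds
the multipliers, passes to the limit in the Karush--Kuhn--Tucker
conditions and identifies the multipliers with MLEs by duality. That a
penalty selects a particular multiplier is known from this theory.
Selection by entropy goes back to the work of \citet{csm} on the
exponential penalty, and our Theorem \ref{thm-ent} is an instance of the
same phenomenon.

With equal $a_i$, the dual problem is known in computer science as
proportionally fair packing. \citet[Section 2.2]{dfo} and
\citet[Proposition 1]{cmp} use essentially the penalty in (\ref{eq:H})
and bound its effect on the dual objective. Lemma~7 of the latter article
converts approximate feasibility into a bound on what is here the
loglikelihood. These statements concern objective values, so a further
argument is needed to reach the fitted values.

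Our ingredients are classical. Applying $\log t\le t-1$ to the square
root of a likelihood ratio is the usual way to compare Kullback--Leibler
and Hellinger distances, and is standard in consistency proofs for the
MLE \citep{vdg}. We use it here with the sample held fixed, in place of
the limiting argument and the theory on which that argument rests.

\section{Convergence of the Candidate Estimator}
\label{sec-conv}

\begin{theorem}[Convergence to the MLE]
\label{thm-main}
{\rm For every MLE $\hp$ and every $\gamma>1$,
\begin{equation}
  \label{eq:main}
  \sum_{i=1}^d a_i\left\{\sqrt{\frac{g_i(\hp)}{g_i(\pd)}}-1\right\}^2
  \le\frac m\gamma .
\end{equation}
Hence ${\bf g}(\pd)\to{\bf g}(\hp)$ as $\gamma\to\infty$, and every limit
point of $\pd$ is an MLE. If the MLE is unique, then $\pd\to\hp$.}
\end{theorem}

The two convergence statements constitute Theorem~3 of PBL. To see why
they hold, give the likelihood ratio $r_i=g_i(\hp)/g_i(\pd)$ the weight
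$a_i$. The geometric mean of these ratios is at least one, because $\hp$
maximizes the likelihood. Equation (\ref{eq:stat}) shows that their
arithmetic mean is at most $1+m/\gamma$. Both can hold for large $\gamma$
only if every ratio is close to one.

\vspace{0.1in}
\noindent{\em Remark 1:} The proof shares with that of PBL the identity
$\sum_jp_j^\gamma=1$ and the fact that $S\to1$, each obtained here in one
line. The bound on the arithmetic mean is an averaged form of their
gradient bound. The main saving comes after that point. Since $\pd$ is
compared with $\hp$ at finite $\gamma$, convergence of the fitted values
requires no subsequence, no check that the denominators of the gradient
function stay away from zero, and no theorem for recognizing an MLE.
Uniqueness of the fitted values becomes a consequence: ${\bf g}(\pd)$
converges to ${\bf g}(\hp)$ whichever MLE is chosen.

\section{Further Properties of the Estimators}
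\label{sec-ext}

\subsection{The Penalized Dual Estimator and the Gradient Function}

The intermediate results of PBL can be read off afterwards. Let
$\mathcal D_j=n\sum_ia_i\{f_{ij}/g_i(\pd)-1\}$ denote the gradient function
of the candidate estimator at $\bt_j$.

\begin{corollary}
\label{cor}
{\rm (a) The solution $\hw$ satisfies the dual constraints $p_j\le1$, and
$\widehat w_i\to a_i/g_i(\hp)$ as $\gamma\to\infty$. (b) The vector $\ps$
lies in $\bPi$, is obtained from $\pd$ by one EM step, and satisfies
$\|\ps-\pd\|_1\le2m/\gamma$. (c) We have
\[
  \mathcal D_j=n(Sp_j-1)\le n(S-1)
  \quad\mbox{and}\quad
  0\le l(\hp)-l(\pd)\le n\log S\le\frac{n\log m}{\gamma}.
\]}
\end{corollary}

\noindent{\em Remark 2:} PBL write $\wp_\gamma$ for $1/S$. The bound
printed as $\wp_\gamma-1$ in their Corollary~5 should read
$n(\wp_\gamma^{-1}-1)$. Both expressions tend to zero, so their conclusion
is unaffected.

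\subsection{The Limit When the MLE Is Not Unique}

With many support points, different probability vectors may have the same
fitted values. The method still singles out one MLE. Let
$E(\bp)=-\sum_j\pi_j\log\pi_j$, with $0\log0=0$.

\begin{theorem}[Maximum Entropy Limit]
\label{thm-ent}
{\rm There is exactly one MLE of largest entropy $E$, and both $\pd$ and
$\ps$ converge to it as $\gamma\to\infty$.}
\end{theorem}

\subsection{Growing Support Sets}

In Theorem \ref{thm-main}, as in Theorem~3 of PBL, the support set is
fixed and the likelihood is maximized over distributions on that set. To
reach the maximum over all mixing distributions on $\Omega$, one must in
general enlarge the set as well.

\begin{proposition}
\label{prop-grid}
{\rm Let $\hQ$ be an NPMLE over all probability measures on $\Omega$, with
fitted values $\widehat g_i=\int f_{\bt}({\bf y}_i)\,d\hQ(\bt)\in(0,\infty)$.
Suppose that support sets of sizes $m_k$ carry probability vectors $\bp_k$
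with $g_i(\bp_k)\to\widehat g_i$ for every $i$. If $\gamma_k>1$ and
$(\log m_k)/\gamma_k\to0$, then the fitted values of the corresponding
candidate estimators converge to $(\widehat g_1,\ldots,\widehat g_d)$.}
\end{proposition}

\section{Discussion}
\label{sec-disc}

Convergence of the Penalized Dual method reduces to a comparison of two
means of the likelihood ratios. The resulting bound (\ref{eq:main}) does
not depend on the component densities, so it is unaffected by their
dimension or by how much they overlap.

Like Theorem~3 of PBL, our results concern the exact maximizers of
(\ref{eq:H}), and we make no claim about the Newton--Raphson iterates used
to compute them. We have also not used the joint concavity in
$(\log{\bf w},\gamma)$ asserted in their Theorem~6(a), which requires a
restriction of the domain. Indeed, for $d=m=f_{11}=1$ the objective is
$z-e^{\gamma z}/\gamma$ with $z=\log w_1$, and its Hessian in $(z,\gamma)$
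has determinant $2e^{2\gamma z}(1-\gamma z)/\gamma^2$, which is negative
when $\gamma z>1$.

\vspace{0.3in}
\centerline{\large\bf Appendix: Technical Derivations}
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}

\vspace{0.15in}
\noindent{\bf A.1 Existence of the Estimators}

The likelihood $\prod_ig_i(\bp)^{n_i}$ is continuous on the compact set
$\bPi$ and positive at the uniform vector. Thus an MLE exists, and its
fitted values are positive. Next, let $c_i=\max_jf_{ij}>0$. The sum over
$j$ in (\ref{eq:H}) is at least $(c_iw_i)^\gamma$ for each $i$, so
\[
  \mathcal H_\gamma({\bf w})\le\sum_i a_i\{\log w_i-(c_iw_i)^\gamma/\gamma\}.
\]
Each summand is bounded above and tends to $-\infty$ as $w_i\to0$ or
$w_i\to\infty$. Therefore $\mathcal H_\gamma$ attains its maximum in
$(0,\infty)^d$, at a single point by strict concavity.

\vspace{0.15in}
\noindent{\bf A.2 Proof of Theorem \ref{thm-main}}

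Summing (\ref{eq:stat}) over $i$ gives
\begin{equation}
  \label{eq:one}
  1=\sum_jq_jp_j=\sum_jp_j^\gamma .
\end{equation}
Thus $0\le p_j\le1$ for every $j$, and
\begin{equation}
  \label{eq:S}
  0\le S-1=\sum_jp_j^{\gamma-1}(1-p_j)
  \le\sum_j\int_{p_j}^1t^{\gamma-1}\,dt\le\frac m\gamma .
\end{equation}
Put $r_i=g_i(\hp)/g_i(\pd)$. By (\ref{eq:stat}),
$a_i/g_i(\pd)=S\widehat w_i$, so
\begin{equation}
  \label{eq:am}
  \sum_ia_ir_i=S\sum_i\widehat w_i\,g_i(\hp)=S\sum_j\widehat\pi_jp_j\le S .
\end{equation}
Since $\sqrt t\ge1+\log\sqrt t$ and $\hp$ maximizes $l$,
\begin{equation}
  \label{eq:gm}
  \sum_ia_i\sqrt{r_i}\ge1+\frac{l(\hp)-l(\pd)}{2n}\ge1 .
\end{equation}
Expanding the square, we obtain
\[
  \sum_ia_i(\sqrt{r_i}-1)^2\le S-2+1\le\frac m\gamma ,
\]
which is (\ref{eq:main}). As each $a_i$ is positive, $r_i\to1$; that is,
${\bf g}(\pd)\to{\bf g}(\hp)$. Any limit point of $\pd$ therefore has the
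fitted values of $\hp$ and is an MLE. Since $\bPi$ is compact, $\pd\to\hp$
when the MLE is unique. \done

\vspace{0.15in}
\noindent{\bf A.3 Proofs for Section \ref{sec-ext}}

{\em Proof of Corollary \ref{cor}.} Part (a) follows from (\ref{eq:one})
and from $\widehat w_i=a_i/\{Sg_i(\pd)\}$, since $S\to1$.

For part (b), (\ref{eq:one}) gives $\ps\in\bPi$. The EM step multiplies the
$j$th coordinate $q_j/S$ of $\pd$ by $\sum_ia_if_{ij}/g_i(\pd)=Sp_j$, which
produces $p_j^\gamma$. The vector ${\bf q}$ dominates both $\pd$ and $\ps$
coordinatewise, so it is at $\ell_1$ distance $S-1$ from each. Now apply
(\ref{eq:S}).

For part (c), the multiplier just computed gives $\mathcal D_j=n(Sp_j-1)$.
Concavity of the logarithm and (\ref{eq:am}) give
$l(\hp)-l(\pd)=n\sum_ia_i\log r_i\le n\log S$. Finally, H\"older's
inequality and (\ref{eq:one}) recover the bound of PBL,
\begin{equation}
  \label{eq:holder}
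  S\le m^{1/\gamma}\Big(\sum_jp_j^\gamma\Big)^{1-1/\gamma}=m^{1/\gamma},
\end{equation}
from which the last inequality follows. \done

\vspace{0.1in}
{\em Proof of Theorem \ref{thm-ent}.} By Theorem \ref{thm-main}, the MLEs
are exactly the points of $\bPi$ with one particular vector of fitted
values. They form a compact convex set, on which the continuous and
strictly concave function $E$ has a unique maximizer; take this as $\hp$.

Let $s=\gamma/(\gamma-1)$. We have $\sum_ia_ir_i\ge1+\sum_ia_i\log r_i\ge1$.
Hence (\ref{eq:am}), H\"older's inequality and (\ref{eq:one}) give
\[
  \frac1S\le\sum_j\widehat\pi_jp_j\le\Big(\sum_j\widehat\pi_j^{\,s}\Big)^{1/s}.
\]
By (\ref{eq:one}) again, $\sum_j(q_j/S)^s=S^{-s}\le\sum_j\widehat\pi_j^{\,s}$.
Summing the inequality $t^s\ge t+(s-1)\,t\log t$ over $t=q_j/S$ now yields
\[
  E(\pd)\ge\frac{1-\sum_j(q_j/S)^s}{s-1}
  \ge\frac{1-\sum_j\widehat\pi_j^{\,s}}{s-1}.
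\]
As $\gamma\to\infty$ we have $s\to1$, and the right-hand side tends to
$E(\hp)$. Every limit point of $\pd$ is thus an MLE with entropy at least
$E(\hp)$, and so equals $\hp$. Therefore $\pd\to\hp$, and $\ps\to\hp$ by
Corollary \ref{cor}(b). \done

\vspace{0.1in}
{\em Proof of Proposition \ref{prop-grid}.} For large $k$ all $g_i(\bp_k)$
are positive, so the estimators are defined, and
$b_k=\max_i\widehat g_i/g_i(\bp_k)\to1$. On the $k$th support set put
$r_i=\widehat g_i/g_i(\widehat{\bp}^{\dag}_{\gamma_k})$. The calculation
(\ref{eq:am}) is valid for any probability vector. Applied to $\bp_k$ and
combined with (\ref{eq:holder}), it gives
$\sum_ia_ir_i\le b_km_k^{1/\gamma_k}$. Since $\hQ$ maximizes the
likelihood, $\sum_ia_i\sqrt{r_i}\ge1$ as in (\ref{eq:gm}). Hence
$\sum_ia_i(\sqrt{r_i}-1)^2\le b_km_k^{1/\gamma_k}-1\to0$. \done

\end{document}
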